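# A Few Deletions Away from Winning

Claude

*Autonomous unpublished manuscript*

*Abstract*—The strong lottery ticket hypothesis says that a random neural network, if polynomially wider than a target network, can be made to compute the target by pruning alone. Its standard proofs remove a large part of the weights, one connection at a time. We ask how *little* must be removed when only whole neurons may be deleted.

Consider a fully connected Gaussian network of width $n$. We show that deleting $n^\alpha$ neurons is enough to add to its output any ReLU target with $t$ hidden layers, as soon as $\alpha>1-\frac1{4t}$. The random network needs $2t$ hidden layers and polynomial width, and an explicit sign rule selects the neurons. For targets with one hidden layer, the condition is $\alpha>\frac34$.

We prove that $\frac34$ is the exact threshold, at every fixed depth of at least two for smooth rectifiers (GELU, SiLU, softplus), and at two hidden layers for ReLU. In the smooth case, the reason is that the output is a quadratic polynomial of the deletion mask, up to an error $\tilde O(k^2/n^{3/2})$, simultaneously for all ways of deleting $k$ neurons.

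We give two applications: winning tickets that keep all but a vanishing fraction of the neurons, and the range in which low-degree models can predict the effect of ablations.

## I. Introduction

Pruning began as a way of shrinking a trained network. The lottery ticket experiments [1] suggested that good subnetworks are already present at initialization. Later experiments found subnetworks that are accurate with no training at all [2], [3].

Malach, Yehudai, Shalev-Shwartz and Shamir [4] explained this observation. They proved that any bounded ReLU network can be approximated by pruning weights from a random network that is twice as deep and polynomially wider. The required width was soon reduced [5], [6]. We call the random network the *host*.

These results leave two matters unresolved. The first is the unit of pruning. In a host with one hidden layer, pruning whole neurons is no stronger than a random feature model [4], and such models cannot efficiently approximate even a single ReLU neuron [7]. A further separation between neuron and weight pruning in such hosts is proved in [8]. These arguments do not cover deeper hosts. There is a positive result for structured pruning of convolutional networks [9], but it removes blocks of weights as well as filters.

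The second is the amount of pruning. Existing work bounds how few weights a ticket can *keep* [10]. We know of no published construction that *removes* only a vanishing fraction of the host.

We address both matters through one question: among the $n$ neurons per layer of a polynomially wide host, how many must be deleted to obtain an arbitrary target?

Two answers suggest themselves. One is $\sqrt n$, since each neuron moves the output by about $1/\sqrt n$. The other is a constant fraction of $n$, since fewer deletions leave most neurons almost unchanged, and the target needs new features. Both are wrong. For targets with one hidden layer, the exponent is $3/4$.

The mechanism is as follows. Deleting $k$ well-chosen neurons shifts the inputs of $m$ neurons in the next layer by prescribed linear functions of size about $k/\sqrt{mn}$. We can therefore take control of about $k^2/n$ neurons. Together they contribute $k^2/n^{3/2}$ to the output, which is of order one at $k=n^{3/4}$. Iterating gives the exponent $1-\frac1{4t}$ for targets with $t$ hidden layers.

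The converse must handle every mask, including masks chosen after inspecting the weights. For smooth activations, we show that everything beyond second order in the mask is bounded by the same quantity $k^2/n^{3/2}$, up to logarithms. Below the threshold, all pruned networks thus lie near one linear space of polynomial dimension. For ReLU we prove a substitute that averages over the inputs.

Several ingredients have precedents.

- Producing a prescribed linear map from a diagonal matrix placed between two random matrices appears in [11], with unrestricted real diagonal entries. Our diagonal is binary and almost entirely equal to one.
- A deletion is a crash in the sense of El Mhamdi and Guerraoui [12], who bound its effect by summing the errors propagated from each layer. Equation (6) is a signed version of their decomposition.
- Expansions of wide networks under small *weight* perturbations are developed in [13], [14].
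- The $\ell_1$–$\ell_2$ split in Lemma 3 is classical [15], as is the use of parities against linear spaces (see, e.g., [16]).

Section II sets up the model. Section III gives the construction, first for one hidden layer and then for several. Section IV proves tightness. Section V contains the applications, and Section VI states what remains open.

## II. Model

### A. The Host Network

Inputs $x$ belong to the Euclidean unit ball $\mathbb B$ of $\mathbb R^d$. The host has $L$ hidden layers of $n$ neurons. Its weights are $W^{(1)}\in\mathbb R^{n\times d}$, $W^{(2)},\dots,W^{(L)}\in\mathbb R^{n\times n}$ and $a\in\mathbb R^n$, all with independent $N(0,1)$ entries.

**Definition 1.** *(Deletion) A mask is a vector $s=(s^{(1)},\dots,s^{(L)})\in\{0,1\}^{Ln}$, in which a one marks a deleted neuron. We write $|s|$ for the number of ones. Starting from $\bar h_s^{(0)}=x$, the masked host computes*
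$$z_s^{(l)}=W^{(l)}\bar h_s^{(l-1)},\qquad h_s^{(l)}=(1-s^{(l)})\odot\sigma(z_s^{(l)}),\qquad \bar h_s^{(l)}=h_s^{(l)}/\sqrt n,$$
*and outputs $f_s(x)=\langle a,\bar h_s^{(L)}\rangle$. We drop the subscript for the intact host, $s=0$.*

Surviving weights are never modified. Write $\rho(z)=\max(z,0)$.

**Assumption 1.** *(Rectifier) For some constant $K$, the activation $\sigma$ is $K$-Lipschitz and satisfies $|\sigma(z)-\rho(z)|\le K$ and $\sigma(z)-\sigma(-z)=z$.*

We call $\sigma$ *smooth* if it is $C^3$ with $\sigma',\sigma'',\sigma'''$ bounded. ReLU, GELU, SiLU and softplus are rectifiers, and the last three are smooth.

### B. Targets and the Deletion Exponent

**Definition 2.** *(Targets) The class $\mathcal G(t,w)$ consists of the functions*
$$g(x)=M\langle u,\phi^{(t)}(x)\rangle,\qquad \phi^{(0)}=x,\qquad \phi^{(j)}=\rho(U^{(j)}\phi^{(j-1)}),$$
*where $0\le M\le w$, all widths including $d$ are at most $w$, and $u$ and the rows of each $U^{(j)}$ have $\ell_1$ norm at most one.*

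Every coordinate of $\phi^{(j)}$ lies in $[-1,1]$. By homogeneity, a ReLU network with $t$ hidden layers whose widths and weights are bounded by $B\ge1$ belongs to $\mathcal G(t,B^{2t+2})$. Biases are obtained by holding one input coordinate constant.

**Definition 3.** *(Deletion exponent) An exponent $\alpha$ is sufficient for $(\sigma,L,t)$ if there is $\gamma>0$ for which the following holds with probability tending to one as $n\to\infty$, uniformly in $d\le n^\gamma$. For every $g\in\mathcal G(t,n^\gamma)$, some mask with $|s|\le n^\alpha$ satisfies*
$$\sup_{x\in\mathbb B}|f_s(x)-f(x)-g(x)|\le n^{-\gamma}.\tag{1}$$
*The infimum of the sufficient exponents is denoted $\alpha^*(\sigma,L,t)$.*

Sufficiency thus requires a width polynomial in the size of the target and the inverse accuracy. As is common for wide networks, (1) subtracts the initial output. Section V-A removes this subtraction by a fixed rescaling, and our lower bounds cover both conventions.

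### C. Probabilistic Tools

The depth and the activation are fixed, $n$ is large, and $c,C$ denote positive constants. We use three standard facts [17].

**(F1)** A sum of $N$ independent variables of bounded subexponential norm deviates from its mean by more than $v\sqrt N$ with probability at most $2e^{-cv}$, for $v\ge1$. A product of two subgaussian variables is subexponential.

**(F2)** A standard Gaussian $n\times n'$ matrix with $n'\le n$ has operator norm at most $3\sqrt n$, except with probability $2e^{-cn}$.

**(F3)** The ball $\mathbb B$ has a $1/n$-net with at most $(3n)^d$ points.

## III. Programming by Deletion

Fix $\alpha\in(3/4,1)$, and let $\gamma>0$ be small enough in terms of $\alpha,L,t,\sigma$. Set
$$w=\lfloor n^\gamma\rfloor,\qquad b=\lfloor n^\alpha/(Lw)\rfloor .$$
In this section, $A\preceq B$ means $A\le n^{C\gamma}B$ with $C$ independent of $\gamma$. An event is *overwhelming* if it fails with probability at most $\exp(-cn^{3\gamma})$. We always apply (F1) with $v=n^{3\gamma}$.

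Overwhelmingly, all weight matrices and $a$ have norm at most $3\sqrt n$. On this event, induction over the layers shows that $\|\bar h_s^{(l)}(x)\|\le C$ and that $f_s$ is $C\sqrt n$-Lipschitz, for every mask. For a fixed $x$, each intact preactivation is Gaussian given the preceding layers, so overwhelmingly $\|h^{(l)}\|_\infty\preceq1$. Likewise $\|a\|_\infty\preceq1$.

**Reduction to one input and one target.** It suffices to define a mask from $g$ and the host weights such that, for each fixed pair $(x,g)$, overwhelmingly
$$|f_s(x)-f(x)-g(x)|\preceq n^{-c_0},\tag{2}$$
with $c_0>0$ independent of $\gamma$.

Indeed, round the target parameters toward zero to multiples of $1/n$, and take $x$ in the net of (F3). This changes the error by $O(w^2/n+n^{-1/2})$ and leaves $\exp(O(w^2\log n))$ pairs. A union bound over these pairs gives (1) for small $\gamma$. From now on, $x$ and $g$ are fixed.

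### A. Steering Neurons

We keep track of the functions that can be read linearly from a layer.

**Definition 4.** *(Carrying) Let $\phi$ have at most $w$ components, each with values in $[-1,1]$. Layer $l$ carries $\phi$ with gain $G>0$ and error $\eta$ if there are unit vectors $\nu_r$ such that, overwhelmingly,*
$$|\langle\nu_r,\bar h_s^{(l)}(x)\rangle/G-\phi_r(x)|\le\eta\quad\text{for all }r.$$
*The $\nu_r$ and the mask on layers $1,\dots,l$ may depend only on $g$ and $W^{(1)},\dots,W^{(l)}$.*

Let $\omega$ be a standard Gaussian vector, $\nu$ a unit vector and $y$ any vector. The symmetry $\omega\mapsto-\omega$ and Assumption 1 give
$$\mathbb E\big[\operatorname{sign}\langle\omega,\nu\rangle\,\sigma(\langle\omega,y\rangle)\big]=\tfrac12\,\mathbb E\big[\operatorname{sign}\langle\omega,\nu\rangle\,\langle\omega,y\rangle\big]=\frac{\langle\nu,y\rangle}{\sqrt{2\pi}}.\tag{3}$$

The next lemma deletes a neuron when a projection of its incoming weights and a projection of its outgoing weights disagree in sign. By (3), these deletions add up to a linear signal, which can dominate the original inputs of the receiving neurons.

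**Lemma 1.** *Suppose that layer $l\le L-2$ carries $\phi$ with gain $G$ and error $\eta$. Let $m\le n$, and let $c_1,\dots,c_m$ be vectors independent of the hidden weights, with $\|c_i\|_1\le1$. Put $\lambda=Gb/(2\pi\sqrt{mn})$. One can delete at most $wb$ neurons of layer $l+1$ so that, overwhelmingly,*
$$\big|h^{(l+2)}_{s,i}-\lambda\,\rho(\langle c_i,\phi\rangle)\big|\le\lambda\eta\|c_i\|_1+n^{C\gamma}\qquad(i\le m).$$
*The deleted set depends only on the $c_i$, the $\nu_r$, $W^{(l+1)}$ and $W^{(l+2)}$.*

*Proof:* Condition on the $c_i$ and on the first $l$ layers. Write $y=\bar h_s^{(l)}$, $W=W^{(l+1)}$, $W'=W^{(l+2)}$, and
$$N_r=\Big(\sum_{i\le m}c_{ir}^2\Big)^{1/2}\le\sqrt m .$$
Choose disjoint blocks $J_r$ of neurons in layer $l+1$, with $|J_r|=\lfloor bN_r/\sqrt m\rfloor\le b$. For $j\in J_r$, let $\xi_j=\sum_{i\le m}c_{ir}W'_{ij}/N_r$, and

$$\text{delete neuron } j\quad\Longleftrightarrow\quad \xi_j\,\langle W_j,\nu_r\rangle<0.\tag{4}$$

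This changes the preactivation of neuron $i$ in layer $l+2$ by $n^{-1/2}\sum_r\sum_{j\in J_r}X_{ij}$, where
$$X_{ij}=-\mathbf 1\{j\text{ deleted}\}\,W'_{ij}\,\sigma(\langle W_j,y\rangle).$$
The variable $\xi_j$ is standard Gaussian, and $\mathbb E[W'_{ij}\mid\xi_j]=c_{ir}\xi_j/N_r$. For $v\ne0$ we have $\mathbb E[\xi_j\mathbf 1\{\xi_jv<0\}]=-\operatorname{sign}(v)/\sqrt{2\pi}$. Together with (3), this gives
$$\mathbb EX_{ij}=\frac{c_{ir}\langle\nu_r,y\rangle}{2\pi N_r}.$$

For fixed $i$, the $X_{ij}$ are independent and have bounded subexponential norm. By (F1), the change in the preactivation is
$$\frac{b}{2\pi\sqrt{mn}}\sum_rc_{ir}\langle\nu_r,y\rangle$$
up to an error $\preceq1$, which includes $O(w/\sqrt n)$ from rounding the block sizes. The displayed quantity is within $\lambda\eta\|c_i\|_1$ of $\lambda\langle c_i,\phi\rangle$.

Before these deletions, the preactivation was $\langle W'_i,\sigma(Wy)\rangle/\sqrt n$. Given $W$, this is Gaussian with bounded variance, so its magnitude is overwhelmingly $\preceq1$. The claim follows because $|\sigma-\rho|\le K$ and $\rho$ is 1-Lipschitz and positively homogeneous. ∎

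### B. Targets with One Hidden Layer

To reach the output, we steer slightly fewer than $\sqrt n$ neurons of the last layer. Their original contribution is then negligible. Each is assigned a target neuron, and receives a signal only if its output weight has the right sign.

**Lemma 2.** *Fix $\theta\in(0,1/4)$, independently of $\gamma$. Suppose that, after at most $(L-1)wb$ deletions, layer $L-2$ carries $\phi$ with error $\eta\preceq n^{-1/4}$ and a gain satisfying $Gb/n\succeq n^{\theta-1/4}$. Let $M,u,U$ obey the bounds of Definition 2. Then at most $wb$ further deletions give, overwhelmingly,*
$$|f_s-f-M\langle u,\rho(U\phi)\rangle|\preceq n^{-\theta}+n^{-1/8}+n^{-(1-\alpha)/2}.$$

*Proof:* Pad $u$ and $U$ with zeros to $w$ rows. Let $m=w\lfloor n^{1/2-\theta}/w\rfloor$, and split $\{1,\dots,m\}$ into equal groups $A_1,\dots,A_w$. With $\lambda$ as in Lemma 1, set
$$H=\frac{\lambda m}{w\sqrt{2\pi n}}=\frac{Gb\sqrt m}{(2\pi)^{3/2}wn}\succeq n^{\theta/2}.$$
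For small $\gamma$ we have $H\ge w\ge M$. We may therefore apply Lemma 1 with
$$c_i=\frac MH\,|u_r|\,\mathbf 1\{a_iu_r>0\}\,U_r\qquad(i\in A_r).$$
Write $\delta^{(l)}=h_s^{(l)}-h^{(l)}$, so that $f_s-f=n^{-1/2}\sum_ia_i\delta_i^{(L)}$.

**Steered neurons.** By Lemma 1 and $|h_i^{(L)}|\preceq1$, for $i\in A_r$,
$$\Big|\delta_i^{(L)}-\frac{\lambda M}{H}|u_r|\mathbf 1\{a_iu_r>0\}\,\rho(\langle U_r,\phi\rangle)\Big|\preceq\frac{\lambda M}{H}\eta+1.$$
By (F1),
$$\Big|\sum_{i\in A_r}a_i|u_r|\mathbf 1\{a_iu_r>0\}-\frac{m\,u_r}{w\sqrt{2\pi}}\Big|\preceq\sqrt m .$$
Since $\lambda/(H\sqrt n)=w\sqrt{2\pi}/m$, the neurons $i\le m$ contribute $M\langle u,\rho(U\phi)\rangle$, with an error
$$\preceq\eta+m^{-1/2}+m/\sqrt n\preceq n^{-1/8}+n^{-\theta}.$$

**Other neurons.** Coordinatewise,
$$\delta_i^{(l)}=-s_i^{(l)}h_i^{(l)}+(1-s_i^{(l)})\big(\sigma(z_{s,i}^{(l)})-\sigma(z_i^{(l)})\big).$$
Hence, with $\delta^{(0)}=0$,
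$$\|\delta^{(l)}\|\le\sqrt{|s|}\,\|h^{(l)}\|_\infty+3K\|\delta^{(l-1)}\|.\tag{5}$$
As $|s|\le Lwb\le n^\alpha$, we get $\|\delta^{(L)}\|\preceq n^{\alpha/2}$. The vector $\delta^{(L)}$ is independent of $(a_i)_{i>m}$. The contribution of the neurons $i>m$ is therefore conditionally Gaussian, with standard deviation $\preceq n^{-(1-\alpha)/2}$. ∎

**Theorem 1.** *For every rectifier and every $L\ge2$, we have $\alpha^*(\sigma,L,1)\le3/4$.*

*Proof:* Layer 0 carries $x$ with gain one and error zero, using the coordinate vectors.

Suppose that an intact layer $l$ carries $x$ using $\nu_r$. Put $\nu'_r=\operatorname{sign}(W^{(l+1)}\nu_r)/\sqrt n$, a unit vector. Then $\langle\nu'_r,\bar h^{(l+1)}\rangle$ is an average of $n$ conditionally independent copies of the variable in (3). By (F1), it equals $\langle\nu_r,\bar h^{(l)}\rangle/\sqrt{2\pi}$ up to an error $\preceq n^{-1/2}$.

Thus every intact layer $l$ carries $x$ with gain $(2\pi)^{-l/2}$ and error $\preceq n^{-1/2}$. Lemma 2 with $\theta=\alpha-3/4$ gives (2). ∎

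### C. Multilayer Targets

An inner neuron of the target can be played by a single host neuron driven to a large amplitude. Each target layer then costs two host layers and a factor of about $b/n$ in gain.

**Theorem 2.** *For every rectifier, every $t\ge1$ and every $L\ge2t$,*
$$\alpha^*(\sigma,L,t)\le1-\frac1{4t}.$$
*The mask can be computed from the host and the target with polynomially many arithmetic operations.*

*Proof:* Let $1-\frac1{4t}<\alpha<1$, and set $\theta=\frac14-t(1-\alpha)\in(0,\frac14)$. We show by induction on $j=0,\dots,t-1$ that, after at most $jwb$ deletions, layer $L-2t+2j$ carries $\phi^{(j)}$ with gain $G_j\succeq n^{-j(1-\alpha)}$ and error $\eta_j\preceq n^{-1/4}$.

**Base case.** The case $j=0$ was established in the proof of Theorem 1.

**Induction step.** Apply Lemma 1 with $m=w$, taking as the $c_i$ the rows of $U^{(j)}$, padded with zeros. Its amplitude is
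$$\lambda_j=\frac{G_{j-1}b}{2\pi\sqrt{wn}}\succeq n^{1/2-j(1-\alpha)}\ge n^{1/4}.$$
Using coordinate vectors as the new $\nu_r$, the steered layer carries $\phi^{(j)}$ with gain $G_j=\lambda_j/\sqrt n$ and error $\eta_j\le\eta_{j-1}+n^{C\gamma}/\lambda_j$. The deletions so far use no weights beyond that layer, as Definition 4 requires.

At $j=t-1$, layer $L-2$ carries $\phi^{(t-1)}$, and $G_{t-1}b/n\succeq n^{-t(1-\alpha)}=n^{\theta-1/4}$. Lemma 2 gives (2). Computing the mask requires only rounding, matrix–vector products, norms and the tests (4). ∎

## IV. Tightness

Let $1\le k\le n$ and $\kappa=k/n$. In this section all masks have $|s|\le k$, so there are at most $(Ln+1)^k$ of them.

We write $A\lesssim B$ for $A\le C(\log n)^CB$. An event is *very likely* if it fails with probability at most $\exp(-c\log^3n)$.

A vector $v\in\mathbb R^n$ is *$B$-spread* if $\|v_I\|_2\lesssim B\sqrt k$ for every set $I$ of $k$ coordinates. In that case, all but its $k$ largest coordinates have magnitude $\lesssim B$.

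### A. How Deletions Propagate

Fix $x$, and let $D^{(l)}=\operatorname{diag}\sigma'(z^{(l)})$. For ReLU we take $\sigma'(z)=\mathbf 1\{z>0\}$. The sensitivities of the intact host are
$$\beta^{(L)}=a/\sqrt n,\qquad\beta^{(l-1)}=W^{(l)\top}D^{(l)}\beta^{(l)}/\sqrt n .$$
For a mask $s$, define
$$\delta^{(l)}=h_s^{(l)}-h^{(l)},\qquad\Delta^{(l)}=z_s^{(l)}-z^{(l)},\qquad p^{(l)}=\delta^{(l)}-D^{(l)}\Delta^{(l)}.$$
Here $\Delta^{(1)}=0$, and $\Delta^{(l)}=W^{(l)}\delta^{(l-1)}/\sqrt n$ for $l\ge2$. Thus $\langle\beta^{(l)},\delta^{(l)}\rangle=\langle\beta^{(l-1)},\delta^{(l-1)}\rangle+\langle\beta^{(l)},p^{(l)}\rangle$, and summing gives
$$f_s(x)-f(x)=\sum_{l=1}^L\langle\beta^{(l)},p^{(l)}\rangle.\tag{6}$$

The next lemma limits what can be gained by choosing the mask after seeing the weights.

**Lemma 3.** *For each mask, let $y_s\in\mathbb R^n$ and $I_s\subseteq\{1,\dots,n\}$ be functions of the hidden weights. The following are very likely to hold, for all masks at once.*

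1. *We have $\|W^{(l)}\|\le3\sqrt n$ for $l\ge2$. For all $l$, $\|h^{(l)}\|_\infty\lesssim1$ and $\|\beta^{(l)}\|_\infty\lesssim n^{-1/2}$.*
2. *If $y_s$ depends only on $W^{(1)},\dots,W^{(l-1)}$, then $W^{(l)}y_s/\sqrt n$ is $(\|y_s\|/\sqrt n)$-spread.*
3. *We have $|\langle\beta^{(l)},y_s\rangle|\lesssim\|(y_s)_{I_s}\|_1/\sqrt n+\sqrt\kappa\,\|(y_s)_{I_s^c}\|_2$.*

*Proof:* The operator norms are bounded by (F2). Given the preceding layers, $z_i^{(l)}$ is Gaussian with variance $\|\bar h^{(l-1)}\|^2$, so induction gives the bound on $h^{(l)}$. Given hidden weights satisfying the operator norm bounds, $\langle\beta^{(l)},y\rangle$ is a centered Gaussian of variance at most $C\|y\|^2/n$. Taking coordinate vectors for $y$ completes part 1.

For part 3, bound the coordinates in $I_s$ using $\|\beta^{(l)}\|_\infty$. The remaining inner product exceeds $\sqrt{k\log^3n}$ standard deviations with probability at most $2\exp(-\frac12k\log^3n)$. This survives a union bound over masks.

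For part 2, the coordinates are conditionally independent Gaussians of variance $\|y_s\|^2/n$. Apply $\Pr(\chi_k^2>v)\le2^{k/2}e^{-v/4}$ with $v=k\log^3n$, and take a union bound over masks and sets of $k$ coordinates. ∎

**Theorem 3.** *Let $\sigma$ be smooth, and fix $x\in\mathbb B$ in any dimension. Very likely, there are polynomials $Q_0,Q_1,Q_2$ in the mask, with $\deg Q_j\le j$ and coefficients of magnitude at most $n$, such that for all $|s|\le k$,*
$$|f_s(x)-Q_0|\lesssim\frac k{\sqrt n},\qquad|f_s(x)-Q_1(s)|\lesssim\frac{k^{3/2}}n,\qquad|f_s(x)-Q_2(s)|\lesssim\frac{k^2}{n^{3/2}}.$$

*Proof:* **Linear propagation.** Define vectors that are linear in $s$ by $\hat\Delta^{(1)}=0$ and
$$\hat\delta^{(l)}=-s^{(l)}\odot h^{(l)}+D^{(l)}\hat\Delta^{(l)},\qquad\hat\Delta^{(l+1)}=W^{(l+1)}\hat\delta^{(l)}/\sqrt n .$$
Both $\delta^{(l)}$ and $\hat\delta^{(l)}$ obey recursion (5), so their norms are $\lesssim\sqrt k$. By Lemma 3(2), $\Delta^{(l)}$ and $\hat\Delta^{(l)}$ are $\sqrt\kappa$-spread.

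**Accuracy of the linear propagation.** Put $E^{(l)}=\Delta^{(l)}-\hat\Delta^{(l)}$, and omit the layer index. By definition,
$$p_i=-s_i\sigma(z_i+\Delta_i)+\big[\sigma(z_i+\Delta_i)-\sigma(z_i)-\sigma'(z_i)\Delta_i\big].\tag{7}$$
Hence $|p_i+s_ih_i|\le C|\Delta_i|$ always, and $|p_i+s_ih_i|\le C\Delta_i^2$ when $s_i=0$. Use the first bound on the deleted neurons and the $k$ largest coordinates of $\Delta$, and the second elsewhere. This gives
$$\|p+s\odot h\|\lesssim\sqrt{k\kappa}+\kappa\sqrt n=2\kappa\sqrt n .$$
Since $\delta-\hat\delta=DE+p+s\odot h$, induction over the layers gives $\|\delta-\hat\delta\|\lesssim\kappa\sqrt n$. By Lemma 3(2), every $E^{(l)}$ is $\kappa$-spread.

**The polynomials.** In each layer set
$$\hat p_{0,i}=0,\qquad\hat p_{1,i}=-s_ih_i,\qquad\hat p_{2,i}=-s_ih_i-s_i\sigma'(z_i)\hat\Delta_i+\tfrac12\sigma''(z_i)\hat\Delta_i^2,$$
and let $Q_j=f(x)+\sum_l\langle\beta^{(l)},\hat p_j^{(l)}\rangle$. By Lemma 3(1), the linear forms $\hat\Delta_i$ have coefficients $\lesssim1$. The coefficients of $Q_j$ are therefore $\lesssim\sqrt n$.

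**The remainders.** Let $I$ consist of the deleted neurons of the layer and the $k$ largest coordinates of each of $\Delta,\hat\Delta,E$. Then $|I|\le4k$. Taylor's theorem applied to (7) bounds $|p_i-\hat p_{j,i}|$ by a constant times the following quantities.

| $j$ | for $i\in I$ | for $i\notin I$ |
|---|---|---|
| 0 | $\lvert h_i\rvert+\lvert\Delta_i\rvert$ | $\Delta_i^2$ |
| 1 | $\lvert\Delta_i\rvert$ | $\Delta_i^2$ |
| 2 | $\Delta_i^2+\hat\Delta_i^2+\lvert E_i\rvert$ | $\lvert\Delta_i\rvert^3+\lvert E_i\rvert(\lvert\Delta_i\rvert+\lvert\hat\Delta_i\rvert)$ |

The spread bounds and Cauchy–Schwarz give, in all three cases,
$$\|(p-\hat p_j)_I\|_1\lesssim k\kappa^{j/2},\qquad\|(p-\hat p_j)_{I^c}\|_2\lesssim\sqrt n\,\kappa^{(j+1)/2}.$$
For each fixed mask, these vectors and the set $I$ are functions of the hidden weights. Lemma 3(3) and (6) therefore yield $|f_s-Q_j(s)|\lesssim\sqrt k\,\kappa^{(j+1)/2}$, which is the claim. ∎

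### B. Tight Bound for Smooth Rectifiers

The hard targets are parities on few bits. Let $\ell=\lceil\log^2n\rceil$ and $d=\ell+1$. Let $\mu$ be the uniform distribution on
$$\mathcal X=\{(y,1)/\sqrt d:\ y\in\{-1,1\}^\ell\}.$$
A very likely event remains so after a union bound over $\mathcal X$ or $\mathcal X^2$.

The parities $\chi_T=\prod_{i\in T}y_i$ form an orthonormal basis of $L^2(\mu)$. If $v$ counts the negative bits in $T$, then $v$ is linear in $x$ on $\mathcal X$, and
$$\chi_T=1-2\rho(v)+4\sum_{j=1}^{\ell-1}(-1)^{j+1}\rho(v-j).$$
Constants are supplied by the last input coordinate. Each parity is thus the restriction of a function in $\mathcal G(1,8d^{5/2})$. Adding identity layers puts it in $\mathcal G(t,8d^{5/2})$ for every $t$. Note that $8d^{5/2}\le n^\gamma$ for every fixed $\gamma>0$ and large $n$.

**Lemma 4.** *For each $x\in\mathcal X$, let $P_x$ be a polynomial in the mask, of degree at most three and with coefficients of magnitude at most $n^2$. For a uniformly random $T$, with probability $1-o(1)$,*
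$$\max_s|\mathbb E_\mu[P_x(s)\chi_T(x)]|\le1/n.$$

*Proof:* Each of the at most $(Ln+1)^3$ coefficients is a function of $x$. By Parseval's identity, its correlation with $\chi_T$ has root mean square at most $n^22^{-\ell/2}$ over $T$. The expected sum of the absolute correlations is therefore $n^{-\omega(1)}$. This sum bounds the maximum, and Markov's inequality concludes. ∎

**Theorem 4.** *Let $\sigma$ be smooth, let $L$ be fixed, and let $0<\alpha<3/4$. With probability $1-o(1)$ over the host and an independent uniform $T$,*
$$\max_{|s|\le n^\alpha}|\mathbb E_\mu[f_s\chi_T]|\le n^{-c}.\tag{8}$$
*Consequently $\alpha^*(\sigma,L,t)\ge3/4$ for every $t$. For a smooth rectifier and $L\ge2$, we have $\alpha^*(\sigma,L,1)=3/4$.*

*Proof:* Apply Theorem 3 at every $x\in\mathcal X$ with $k=\lfloor n^\alpha\rfloor$, and apply Lemma 4 to $Q_2$. The remaining error is $\lesssim n^{2\alpha-3/2}$, which proves (8).

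As (8) includes $s=0$, every admissible mask satisfies
$$\mathbb E_\mu|f_s-f-\chi_T|\ge\mathbb E_\mu[\chi_T(\chi_T-f_s+f)]\ge1-2n^{-c}.$$
So $\alpha$ is not sufficient. Theorem 1 supplies the matching upper bound. ∎

### C. The ReLU Case

For ReLU, the second-order term is concentrated on the inputs where a neuron crosses its kink. We replace it by a polynomial in the mask that has the same integral across the kink. The difference then largely cancels on averaging over $\mathcal X$.

**Theorem 5.** *The bound (8) also holds for $\sigma=\rho$ and $L=2$. Hence $\alpha^*(\rho,2,1)=3/4$.*

*Proof:* Let $k=\lfloor n^\alpha\rfloor$ and $\tau=\sqrt\kappa$, and fix $0<\zeta<3/2-2\alpha$. Write $z_i(x)$ and $\Delta_i(x)$ for the second-layer quantities. Here
$$\Delta_i=-n^{-1/2}\sum_js_j^{(1)}W_{ij}^{(2)}h_j^{(1)}$$
is exactly linear in the mask. Define
$$R(z,\Delta)=\rho(z+\Delta)-\rho(z)-\mathbf 1\{z>0\}\Delta,\qquad r(z,\Delta)=R(z,\Delta)-\frac{\Delta^2}{4\tau}\mathbf 1\{|z|\le\tau\}.$$
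We have $0\le R\le|\Delta|\mathbf 1\{|z|\le|\Delta|\}$ and $\int R\,dz=\Delta^2/2$. Therefore
$$\int r\,dz=0,\qquad\int|z|\,|r|\,dz\le|\Delta|^3+\tau\Delta^2.\tag{9}$$

The output decomposes as
$$f_s(x)=P_x(s)+n^{-1/2}\sum_ia_i(1-s_i^{(2)})\,r(z_i(x),\Delta_i(x)),$$
where $P_x$ has degree at most three. By Lemma 3(1) and $\tau\ge n^{-1/2}$, its coefficients are very likely at most $n^2$, so Lemma 4 applies to it.

Fix $T$ and put $Y_i=\mathbb E_\mu[r(z_i,\Delta_i)\chi_T]$. It remains to bound $n^{-1/2}\sum_ia_i(1-s_i^{(2)})Y_i$ for all masks.

**Nondegeneracy.** For a fixed integer $q$, call $q$ points of $\mathcal X$ *separated* if their pairwise inner products have magnitude at most $1/(2q)$. By Hoeffding's inequality, $q$ independent points fail to be separated with probability $e^{-\Omega(\ell)}=n^{-\omega(1)}$.

The Gram matrix of separated points has smallest eigenvalue at least $1/2$. The odd and even parts of $\rho(z)=(z+|z|)/2$ give uncorrelated features. Hence the expected Gram matrix of the vectors $\bar h^{(1)}(x)$ at these points has smallest eigenvalue at least $1/8$.

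By (F1), all inner products $\langle\bar h^{(1)}(x),\bar h^{(1)}(x')\rangle$ on $\mathcal X^2$ are very likely within $o(1)$ of their means. Very likely, $\|h^{(1)}(x)\|_\infty\lesssim1$ on $\mathcal X$ as well, so deletions change these inner products by $\lesssim\kappa$.

Condition on such a $W^{(1)}$. For every mask, including $s=0$, the values of $z_{s,i}^{(2)}$ at separated points are then jointly Gaussian, with a covariance whose smallest eigenvalue is at least $1/10$. Also, $\operatorname{Var}\Delta_i(x)\lesssim\kappa$.

**Few inputs lie near a kink.** For $v\ge\tau$, expanding the $q$-th power over $q$ independent inputs gives
$$\mathbb E\,\mu(|z_i|\le v)^q\le(Cv)^q+n^{-\omega(1)}.$$
Take $q=\lceil2/\zeta\rceil$. Apply Markov's inequality, with a union bound over $i$ and $v\in\{\tau,2\tau,4\tau,\dots\}\cap[\tau,1]$. With probability $1-o(1)$,
$$\mu(|z_i|\le v)\le2n^\zeta v\qquad\text{for all }i\text{ and all }v\ge\tau.\tag{10}$$
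This event concerns only the intact host, so it needs no union bound over masks.

**Size of the terms.** Let $B_i=\max_{x\in\mathcal X}|\Delta_i(x)|$. Very likely, $(B_i)$ is $\sqrt\kappa$-spread for every mask. To see this, repeat the proof of Lemma 3(2), also choosing one input for each of the $k$ coordinates. This multiplies the number of events by $|\mathcal X|^k=\exp(O(k\log^2n))$, which the tail bound absorbs.

By (10),
$$|Y_i|\le B_i\,\mu(|z_i|\le B_i)+\frac{B_i^2}{4\tau}\mu(|z_i|\le\tau)\le4n^\zeta(B_i^2+\kappa).$$
Let $I$ index the $k$ largest $B_i$. For a deterministic $b_0\lesssim n^\zeta\kappa$, we obtain
$$\|Y_I\|_1\lesssim n^\zeta k\kappa,\qquad|Y_i|\le b_0\quad(i\notin I).\tag{11}$$

**Cancellation.** Fix a mask, and condition only on $W^{(1)}$. The processes $z^{(2)}_{s,i}=z_i+\Delta_i$ and $\Delta_i$ use disjoint weights, so they are independent.

Let $x,x'$ be separated. Given $\Delta=\Delta_i(x)$ and $\Delta'=\Delta_i(x')$, the pair $(z_i(x),z_i(x'))$ has a Gaussian density $\psi$ with $|\partial_1\partial_2\psi|\le C$. Consider
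$$\iint r(z,\Delta)\,r(z',\Delta')\,\psi(z,z')\,dz\,dz'.$$
By the first part of (9), we may replace $\psi(z,z')$ with $\psi(z,z')-\psi(z,0)-\psi(0,z')+\psi(0,0)$, whose magnitude is at most $C|z||z'|$. By the second part, the integral is then bounded in magnitude by
$$C(|\Delta|^3+\tau\Delta^2)(|\Delta'|^3+\tau\Delta'^2).$$
The expectation of this bound is $\lesssim\kappa^3$. Pairs that are not separated contribute $n^{-\omega(1)}$, since $\mathbb Er^2\lesssim\kappa$. Averaging over $x,x'$ gives $\mathbb EY_i^2\lesssim\kappa^3$.

The variables $Z_i=\min(Y_i^2/b_0^2,1)$ are independent and satisfy $\mathbb Ee^{Z_i}\le e^{2\mathbb EZ_i}$. Thus $\sum_iZ_i\le2\sum_i\mathbb EZ_i+k\log^3n$, except with probability $e^{-k\log^3n}$. A union bound over masks, together with (11), gives
$$\|Y_{I^c}\|_2^2\lesssim n\kappa^3+kb_0^2\lesssim n^{1+2\zeta}\kappa^3.\tag{12}$$

**Conclusion.** Apply Lemma 3(3) at the last layer to the vector with coordinates $(1-s_i^{(2)})Y_i$. By (11) and (12), the remainder is
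$$\lesssim n^\zeta k^2/n^{3/2}\le n^{\zeta+2\alpha-3/2}.$$
The exponent is negative, which proves (8). The value of $\alpha^*$ follows as in Theorem 4. ∎

## V. Applications

### A. Winning Tickets That Keep Almost Every Neuron

The usual statement of the strong lottery ticket hypothesis does not subtract the initial output. To recover it, we initialize the output layer at a smaller scale, chosen without knowledge of the target.

**Corollary 1.** *Let $\sigma$ be a rectifier, $L\ge2t$ and $1-\frac1{4t}<\alpha<1$. There is $C$ such that the following holds for $d\le w$, $0<\varepsilon\le1/2$ and $n\ge(w/\varepsilon)^C$. Put $\Lambda=\sqrt d\,(\log n)/\varepsilon$. With probability $1-O(1/n)$, every $g\in\mathcal G(t,w)$ has a mask with $|s|\le n^\alpha$ and*
$$\sup_{x\in\mathbb B}|f_s(x)/\Lambda-g(x)|\le\varepsilon.$$
*In the settings of Theorems 4 and 5, no such statement holds with $\alpha<3/4$, for any choice of $\Lambda\ge1$.*

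*Proof:* For $C$ large, $\Lambda g\in\mathcal G(t,n^\gamma)$. The proof of Theorem 2 then gives $|f_s-f-\Lambda g|\le1$ on $\mathbb B$, overwhelmingly and for all $g$ at once.

Given the hidden layers, $f(x)$ is Gaussian with bounded variance. By (F3) and the Lipschitz bound on $f$, we have $\sup_{\mathbb B}|f|=O(\sqrt{d\log n})$ with probability $1-O(1/n)$. Dividing by $\Lambda$ proves the first claim.

For the second, (8) gives $\mathbb E_\mu|f_s/\Lambda-\chi_T|\ge1-n^{-c}$. ∎

### B. Predicting the Effect of Ablations

Component attribution methods predict the effect of ablations with a linear function of the mask [18]. For smooth random hosts, Theorem 3 gives guarantees that hold even for adversarially chosen ablations of $n^\alpha$ neurons. On all of $\mathcal X$, a vanishing error is achieved by a constant model for $\alpha<1/2$, by a linear model for $\alpha<2/3$, and by a quadratic model for $\alpha<3/4$.

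One might expect a cubic model to reach $4/5$. In fact, the sequence stops at $3/4$.

**Corollary 2.** *Let $\sigma$ be a rectifier, $L\ge2$ and $\alpha>3/4$. With probability $1-o(1)$, the following holds. If polynomials $P_x$ of degree at most $q$ satisfy $|f_s(x)-P_x(s)|\le1/4$ for all $x\in\mathcal X$ and $|s|\le n^\alpha$, then $q=\Omega(\log n)$.*

*Proof:* Let $V\subseteq L^2(\mu)$ be spanned by $f$ and the coefficients of $P_x$, so that $\dim V\le(Ln+1)^q+1$. By Theorem 1, every parity is within distance $1/2$ of $V$. The squared norms of the projections of the parities on $V$ sum to $\dim V$. Hence $\dim V\ge\frac34\,2^\ell$, and $\ell\ge\log^2n$ gives the claim. ∎

## VI. Concluding Remarks

A polynomially wide random network can be turned into any ReLU network of fixed depth by deleting a polynomially vanishing fraction of its neurons. For targets with one hidden layer, both the construction and the obstruction are governed by $k^2/n^{3/2}$, which places the threshold at $n^{3/4}$.

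Two cases remain open. For targets with $t\ge2$ hidden layers and smooth rectifiers, we prove only $\frac34\le\alpha^*\le1-\frac1{4t}$. For ReLU hosts, the construction works at every depth $L\ge2t$, but our lower bound covers only $L=2$.

Our masks are computed from a known target. We do not address finding comparably small masks from examples.
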